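# Ladder: Blockchain Reporting on a Fixed Budget via Deferred Settlement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart contract that needs a report pays publishers to supply it, but validators decide whose report appears and can sell that decision. The Prrr protocol of Chen, Ke, Deng and Eyal makes bribe-free reporting an equilibrium. Its publishers receive less than half of the contract's expenditure. With no advance bound on the number $N$ of reports, their share is $\Theta(1/\log N)$.

We present *Ladder*, a protocol that obtains a report in the first block and defers payment to the end of an $m$-block window. We assume that reports are fixed before the window opens and that published reports reach all of its validators. Following Ladder is a subgame-perfect equilibrium that puts a single report on chain, at a cost independent of $N$. Against the coalitions considered for Prrr, two blocks suffice to give publishers any share below $1$. Against coalitions that also contain $t\ge1$ later validators, a window of $m\ge t+2$ blocks gives them the share $1-1/F_m$. Here $F_1=\dots=F_{t+1}=1$ and $F_k=F_{k-1}+F_{k-t}$ thereafter.

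This share is exactly optimal among fair, bounded-cost protocols with non-negative payments and pure strategies that ignore past bribes. Under the same conditions on fairness, payments and strategies, guaranteeing publishers a fixed revenue costs $\Omega(\log N)$ if the window is shorter or settlement is immediate.

## 1. Introduction

Rollups, watchtowers and lending markets depend on someone submitting a *report* on time. Anyone may act as a *publisher*, all valid reports are equally useful, and the *validator* of the next block chooses among them. A plain bounty therefore ends up with the validator, because publishers outbid each other for her favor. Chen et al. [1] formalize this as the *reporting problem*.

The strongest previous solution we know of (§2) is their protocol Prrr, which gives reports random values and settles like a second-price auction. Their main theorem states that following Prrr is a subgame-perfect Nash equilibrium (SPNE) if the value distribution satisfies two conditions [1, Theorem 2]. They also show that publishers gain nothing by colluding with each other or with the first validator.

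This guarantee is expensive. One of the two conditions forces the validator to earn more than all publishers together. The instantiation that needs no bound on $N$ spends more than $\rho(1+H_N)$ to give publishers an expected total of $\rho$, where $H_N$ is the $N$-th harmonic number. At $N=1000$, publishers receive under 12% of the expenditure. Collusion with later validators is not covered.

We ask how cheaply a contract can give publishers $\rho$. Our model (§3) extends that of [1] by letting the contract postpone payment until the end of its $m$-block publication window. The report itself must still arrive in the first block. A protocol is *$t$-robust* if it is an SPNE and no coalition of publishers, the first validator, and up to $t$ later validators can gain by deviating. The collusion guarantee of [1] corresponds to $t=0$.

We first prove lower bounds (§4). They hold for fair protocols with non-negative payments and pure strategies that ignore past bribes. They allow asymmetric rewards, bribes in equilibrium, and any number of reports on chain.

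We then present Ladder (§5). The reports are ranked at random, and the best report included during the window wins. The validator who first includes it earns a fee that rises along the window. Censoring the winner requires outbidding the large late fees, while an honest execution pays only the small first one. The fees cannot rise arbitrarily fast, or a coalition would delay the winner until one of its own blocks. The fastest safe growth is a generalized Fibonacci sequence.

We specify the resulting game (§6) and prove equilibrium and robustness (§7). Table 1 shows the resulting optimal costs.

| Setting | Least cost of giving publishers $\rho$ for every $N$ |
|---|---|
| Immediate settlement, or $m\le t+1$ | $\rho H_N$ (infimum) |
| $t\ge1$ and $m\ge t+2$ | $\rho F_m/(F_m-1)$ in the worst case over $N$ (attained) |
| $t=0$ and $m\ge2$ | $\rho$ (infimum) |

*Table 1: Optimal cost of $t$-robust reporting in the model of §3.*

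For example, with $m=12$ and $t=2$, Ladder gives publishers $88/89\approx98.9\%$ of the budget for every $N$.

Our contributions are:

1. A protocol that solves the reporting problem with a fixed budget, one on-chain report rather than two, and no private randomness.
2. Robustness against coalitions with later validators, for every realization of the randomness.
3. An exactly matching lower bound.
4. A proof that, under immediate settlement, Prrr's logarithmic cost is unavoidable, including its leading constant.

## 2. Related Work

The reporting problem, its goals, and the idea of breaking the symmetry among reports with random values are due to Chen et al. [1]. They prove that symmetric rewards leave publishers with nothing. Our lower bounds quantify what asymmetric rewards can achieve. Mouallem et al. [2] maximize the cost of suppressing an alert from a known set of staked nodes. Bahrani et al. [3] procure a proof from provers of whom some are adversarial. Neither work studies how a reward is divided between an open set of publishers and the validators.

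Ladder builds on known ideas about censorship. Fox et al. [4] note that censoring a transaction over several blocks requires bribing every proposer. For concurrent proposers, they design tips that are small in equilibrium and large after a deviation. Berger et al. [5] analyze multi-block censorship of fraud proofs, and Avarikioti et al. [6] analyze bribery along a schedule of validators. MAD-HTLC [7] rewards miners off the equilibrium path to deter misbehavior, and He-HTLC [8] combines delayed payment with burning. Fees that rise with time are known as escalators [9, 10]. What we add is their use for reporting, the schedule that withstands coalitions, and the proof of its optimality.

The proof of Theorem 1 uses a standard deviation from the menu auctions of Bernheim and Whinston [11]: a bidder can induce any action by compensating the decision maker.

## 3. The Reporting Problem

We describe the participants (§3.1), the progress of the system (§3.2), the protocols we consider (§3.3), and the goal (§3.4).

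### 3.1. Participants

An *instance* $I$ consists of publishers who own disjoint, finite, non-empty sets of reports, with $N$ reports in total. Identities are free, so the contract cannot tell which reports share an owner, and every partition of a finite set of reports is an instance.

The publication window has $m$ steps, with distinct validators $V^1,\dots,V^m$. An entity that produces several blocks is modeled as a coalition. As in [1], no reports are generated once the window opens, and generation costs are sunk.

### 3.2. System Progress

Step $k$ proceeds as follows.

1. A public beacon pulse $Q^k$ is drawn.
2. The publishers act simultaneously. Each adds any of her reports to a common *pool*, where they remain, and offers $V^k$ a bribe function $b(\beta,S)\ge0$. Bribes subsume transaction fees.
3. Validator $V^k$ learns a private random string $S^k$ and chooses a *block* $\beta^k$, a possibly empty list of distinct reports from the pool. She collects $b(\beta^k,S^k)$ from each publisher, and $(Q^k,S^k,\beta^k)$ is appended to the *chain*.

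The pairs $(Q^k,S^k)$ are independent across steps. Their distributions depend neither on the instance nor on the play.

### 3.3. Reporting Protocol

A *contract* maps the final chain to non-negative payments to the validators and to the owners of reports on the chain. In particular, it cannot slash deposits. It *settles immediately* if the payments are determined by the chain up to the first non-empty block, and go only to that block's validator and reports. Prrr settles immediately.

A participant's utility is her contract payment, plus the bribes she receives, minus the bribes she pays. We assume that all expectations below exist and are finite.

The *state* consists of the pool, the chain, and the current pulse. A *protocol* is a contract together with a pure strategy profile for each instance. A publisher's action is a function of the state. A validator's action is a function of the state, her string, and the bribes offered to her. Thus past bribes affect the future only through the state. Strategies may prescribe bribes and may depend arbitrarily on the instance.

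### 3.4. Goal

Following [1], a protocol *solves the reporting problem* if its prescribed play has four properties.

- **Fairness:** there is a function $R$ such that a publisher with $n$ of the $N$ reports has expected utility $\frac nN R(N)$.
- **Decentralization:** $R(N)>0$.
- **$C$-efficiency:** at most $C$ reports appear on chain, for a constant $C$.
- **Progress:** the first block is non-empty.

A protocol is *incentive compatible* if its strategies form an SPNE in every instance.

**Definition 1 ($t$-robustness).** A *$t$-coalition* consists of any set of publishers, possibly $V^1$, and at most $t$ of $V^2,\dots,V^m$. A protocol is *$t$-robust* if it is incentive compatible and, in every instance, no joint deviation of a $t$-coalition increases the sum of its members' expected utilities. The remaining participants, called *outsiders*, keep their strategies. In particular, outside validators still respond to bribes.

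Under the prescribed play, let $u_k(I)$ be the expected utility of $V^k$, and let $U(I)=\sum_k u_k(I)$. The *cost* $W(I)$ is the contract's expected total payment. Bribes cancel in the sum of utilities, so a fair protocol satisfies
$$W(I)=R(N)+U(I).$$

## 4. Impossibility of Cheaper Designs

We bound the cost of immediate settlement (§4.1) and then the cost of arbitrary contracts (§4.2).

Fix distinct reports $x_1,x_2,\dots$. Let $I_1$ be the instance with the single report $x_1$. For $N\ge2$, let $I_N$ be the instance in which a publisher $P$ owns $x_1,\dots,x_{N-1}$ and another publisher owns $x_N$.

### 4.1. Immediate Settlement

**Theorem 1.** *Consider a fair, incentive-compatible protocol that satisfies progress and settles immediately. Suppose that it is $0$-robust, or that it has all reports published in the first step. Then*
$$W(I_N)\ \ge\ \sum_{n=1}^N\frac{R(n)}{n}.\tag{1}$$
*In particular, if $R(n)\ge\rho$ for all $n\le N$, then $W(I_N)\ge\rho H_N$.*

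Intuitively, $P$ and the validator can act as though $x_N$ did not exist. Whatever its owner earns must therefore be additional expenditure.

*Proof.* Since $W(I_1)\ge R(1)$, it suffices to show $W(I_N)\ge W(I_{N-1})+R(N)/N$ for $N\ge2$.

Let $\hat\beta$ be the first block in the prescribed play of $I_{N-1}$. It is a function of $(Q^1,S^1)$, is non-empty, and contains only reports that $P$ owns in $I_N$. Let $w$ be the total payment it triggers, so that $E[w]=W(I_{N-1})$. Let $u_P$ be the expected utility of $P$ in $I_N$. We claim that
$$u_P+u_1(I_N)\ge E[w].\tag{2}$$

If the protocol is $0$-robust, (2) holds because $P$ and $V^1$ can jointly produce $\hat\beta$ and collect $w$.

Otherwise, all reports are published in the first step. Let $Z$ be the equilibrium utility of $V^1$ in $I_N$, and let $r$ be her contract payment for $\hat\beta$. Both are functions of $(Q^1,S^1)$. She could choose $\hat\beta$, so $r\le Z$.

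Fix $\delta>0$. Let $P$ offer $Z-r+\delta$ for $\hat\beta$, nothing for any other block, and nothing in later steps. Now $\hat\beta$ gives $V^1$ at least $Z+\delta$, and every other block gives her at most $Z$. She chooses $\hat\beta$, and $P$ obtains
$$(w-r)-(Z-r+\delta)=w-Z-\delta.$$
Incentive compatibility gives $u_P\ge E[w]-u_1(I_N)-\delta$, and (2) follows as $\delta\to0$.

The owner of $x_N$ earns $R(N)/N$, and later validators earn at least $0$. Hence $W(I_N)\ge E[w]+R(N)/N$. ∎

The bound is tight (Appendix A). The same argument gives the conclusion of [1, Theorem 1] for these protocols. Suppose that payments depend only on the block's length and the randomness, that the protocol is $C$-efficient, and that $N>C$. Take $\hat\beta$ to be a list of $P$'s reports with the same length as the equilibrium block of $I_N$. Then $E[w]=W(I_N)$, which forces $R(N)\le0$.

### 4.2. Deferred Settlement

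Fix $t\ge1$ and define
$$F_k=1+\sum_{i=2}^{k-t}F_i\qquad(k\ge1),\tag{3}$$
where an empty sum is $0$. Thus $F_k=1$ for $k\le t+1$, and $F_k=F_{k-1}+F_{k-t}$ for $k\ge t+2$. For $t=1$ and $m\ge2$ we have $F_m=2^{m-2}$, and for $t=2$ we obtain the Fibonacci numbers. In general $F_m\ge m-t$, and $F_m$ grows exponentially in $m$ for fixed $t$.

Let $T=\{1\}\cup\{k:\ \max(1,m-t)<k\le m\}$, and let $Y(I)=\sum_{k\in T}u_k(I)$.

**Lemma 1.** *Consider a fair, $t$-robust protocol with $t\ge1$. Let $J$ be an instance with $n$ reports. Let $I$ be an instance with $N$ reports in which one publisher $P$ owns exactly the reports of $J$. Then*
$$R(n)+Y(J)\ \le\ Y(I)+(F_m-1)\,U(I)+F_m\,\frac nN R(N).$$

The idea is that $P$ re-enacts the execution of $J$ inside $I$, bribing each outside validator to play along. A validator's price is what she could earn by interrupting. A coalition containing that validator could collect this amount itself, so robustness bounds each price in terms of the earlier ones.

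*Proof.* Put $a=\frac nN R(N)$, the expected utility of $P$ in $I$.

**(i) The staged run.** Let $\hat\beta^1,\dots,\hat\beta^m$ be the blocks in the prescribed play of $J$. Each $\hat\beta^k$ is a function of the randomness of steps $1,\dots,k$.

In the *staged run* of $I$, publisher $P$ publishes all her reports in step 1, the other publishers follow their strategies, and block $k$ is $\hat\beta^k$. Strategies depend only on the state. Hence the states of this run and the other publishers' actions are functions of the randomness alone, whatever bribes $P$ pays.

Consider the move of $V^k$ in the staged run. For an available block $\beta$, let $c_k(\beta)$ be the sum of two terms:

- the other publishers' bribes for $\beta$;
- her conditional expected contract payment if she chooses $\beta$ and everyone follows the protocol from step $k+1$.

Let $Z_k=\max_\beta c_k(\beta)$ and $z_k=E[Z_k]$. Given the state, $Z_k$ and $\hat\beta^k$ are functions of $S^k$. So, for $\delta>0$, publisher $P$ can offer $Z_k+\delta$ for $\hat\beta^k$ and nothing for other blocks. Since $c_k\ge0$, this makes $\hat\beta^k$ the unique best response, and by subgame perfection an outside $V^k$ chooses it. We call this *buying* step $k$. Its expected price is $z_k+\delta$.

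**(ii) Bounding the prices.** Fix $k$ with $2\le k\le m-t$. Consider the $t$-coalition of $P$, $V^1$, and all $V^i$ with $\max(1,k-t)<i\le k$.

The coalition stages steps $1,\dots,k-1$: its validators choose $\hat\beta^i$, and $P$ buys steps $2,\dots,k-t$. In step $k$, publisher $P$ offers nothing and $V^k$ chooses a maximizer of $c_k$. Afterwards everyone follows the protocol.

Validator $V^k$ earns $z_k$ in expectation, and the other member validators earn at least $0$. The expected contract payment of $P$, minus her bribes after step $k$, is also at least $0$. Indeed, her strategy is optimal from step $k+1$, and she could choose never to bribe. Without deviating, the coalition earns at most $U(I)+a$. Robustness and $\delta\to0$ give
$$z_k-\sum_{i=2}^{k-t}z_i\le U(I)+a.$$
By induction and (3), $z_k\le F_k\,(U(I)+a)$. Using (3) once more,
$$\sum_{k=2}^{m-t}z_k\le(F_m-1)\,(U(I)+a).\tag{4}$$

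**(iii) Staging the whole window.** Now let the $t$-coalition of $P$ and $\{V^k:k\in T\}$ stage all $m$ steps, buying steps $2,\dots,m-t$. The final chain is that of $J$. The coalition therefore receives everything that the contract pays in $J$ to publishers and to the validators indexed by $T$.

In expectation this is at least $R(n)+Y(J)$, because in $J$ that group receives no bribes from outside itself. Without deviating, the coalition earns $a+Y(I)$. Robustness and $\delta\to0$ give
$$R(n)+Y(J)-\sum_{k=2}^{m-t}z_k\le a+Y(I).$$
Substituting (4) proves the lemma. ∎

**Theorem 2.** *Consider a fair, $t$-robust protocol with $t\ge1$, and let $\rho>0$.*

*(a) If $m\le t+1$, then (1) holds.*

*(b) Let $q\ge2$ and $L\ge1$ be integers. If $R(N)\ge\rho$ and $W(I)\le B$ for all instances with $N\le q^L$, then*
$$\frac\rho B\le1-\frac1{F_m}+\frac1q+\frac1{LF_m}.$$
*If these bounds hold for all instances, then $\rho/B\le1-1/F_m$.*

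Both parts apply Lemma 1 along a growing sequence of instances, so that the $Y$ terms telescope.

*Proof.* (a) Here $F_m=1$ and $Y=U$. Lemma 1 with $J=I_{N-1}$ and $I=I_N$ reads $W(I_{N-1})\le W(I_N)-R(N)/N$. Summing, and using $W(I_1)\ge R(1)$, gives (1).

(b) Let $J_0$ have one report. For $1\le l\le L$, let $J_l$ have $q^l$ reports, with one publisher owning those of $J_{l-1}$ and another owning the rest. We have $U(J_l)\le B-\rho$ and $R(q^l)\le B$. Lemma 1 gives
$$\rho+Y(J_{l-1})\le Y(J_l)+(F_m-1)(B-\rho)+F_mB/q.$$
Sum over $l$ and use $Y(J_L)-Y(J_0)\le B$:
$$LF_m\,\rho\le B+L(F_m-1)B+LF_mB/q.$$
Dividing by $LF_mB$ gives the first claim. The second follows as $q,L\to\infty$. ∎

## 5. The Ladder Protocol

We present the protocol (§5.1) and check its goals (§5.2). We then state two conditions on its fees (§5.3) and give schedules that meet them (§5.4).

### 5.1. Protocol

Ladder uses a window of $m\ge2$ steps, a prize $\rho$, and a *fee schedule*
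$$0<K_1\le K_2\le\dots\le K_m=\rho.$$

Reports are ranked by $h(x\Vert Q^1)$, where $h$ is a random oracle. We treat this as a uniformly random strict order, which stays fixed throughout the window. Let $x^*$ be the highest-ranked report of the instance. The *leader* is the highest-ranked report on the chain so far.

**Report publication.** In step 1, each publisher publishes all her reports. Publishers never bribe.

**Report inclusion.** If the highest-ranked report in the pool is not yet on chain, the validator includes that report alone. Otherwise she includes nothing. We call this her *default* block.

**Report processing.** The first included report triggers the application at once. The contract keeps track of the leader and pays after step $m$. If the final leader first appeared in block $k$, then $V^k$ receives $K_k$, and the leader's owner receives
$$p_k=\begin{cases}\rho&\text{if }k=1,\\ \rho-K_k&\text{if }k\ge2.\end{cases}$$
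Nobody else is paid, and nobody is paid if there is no leader. Note that $p_1\ge\dots\ge p_m=0$.

When the final leader arrives late, the contract keeps $K_1$. If it paid this amount out, the winner could capture it by holding her report for an allied later validator.

### 5.2. Correctness

When everyone follows the protocol, $V^1$ includes $x^*$ and all later blocks are empty. This gives progress and $1$-efficiency. Each report is equally likely to be $x^*$, so Ladder is fair and decentralized, with $R(N)=\rho$. The cost is $\rho+K_1$ in every instance, and no execution, honest or not, costs more.

### 5.3. Conditions for Robustness

A coalition may delay $x^*$ so that one of its validators collects a higher fee. The bribes along the way should consume the increase.

**Property 1 (Delay Resistance).** For $2\le k\le m$, we have $K_k\le K_1+\sum_{i=2}^{k-t}K_i$.

A coalition may also keep $x^*$ off the chain and win with its own report. The bribes should consume the prize.

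**Property 2 (Exclusion Resistance).** We have $\rho\le\sum_{i=2}^{m-t}K_i$.

### 5.4. Fee Schedule Instantiation

**No later colluders.** For $t=0$, every fee schedule has both properties. We may take $m=2$ and $(K_1,K_2)=(\varepsilon,\rho)$ for any $\varepsilon\in(0,\rho]$.

**Fibonacci schedule.** For $t\ge1$ and $m\ge t+2$, set
$$K_k=\frac{\rho F_k}{F_m-1}\quad(k<m),\qquad K_m=\rho.$$
The schedule is non-decreasing because $F_m-F_{m-1}=F_{m-t}\ge1$. By (3), Property 2 holds with equality, and so does Property 1 for $k<m$. Property 1 for $k=m$ follows from Property 2. The cost is
$$\rho+K_1=\frac{\rho F_m}{F_m-1}.$$

| Block $k$ in which the final leader appears | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Validator's fee $K_k$ | 1 | 1 | 1 | 2 | 3 | 5 | 8 | 12 |
| Publisher's reward $p_k$ | 12 | 11 | 11 | 10 | 9 | 7 | 4 | 0 |

*Table 2: The Fibonacci schedule for $t=2$, $m=8$ and $\rho=12$.*

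## 6. Game

Ladder's contract defines a game with the moves of §3.2 and the utilities of §3.3. We analyze it as a game of complete information. Subgame perfection requires us to specify behavior after deviations as well.

**Publisher strategies.** A publisher is *safe* if the leader is hers and outranks every report of every other publisher. A safe publisher publishes nothing new. Every other publisher publishes all her remaining reports. Nobody bribes.

In step 1 there is no leader, so everyone publishes everything and needs no knowledge of the others. The exception for a safe publisher matters only if she has already deviated by withholding reports.

**Validator strategies.** We define these backward from step $m$. The *value* of a block to $V^k$ is the sum of the bribes for it and the contract payment she receives if everyone follows their strategies from step $k+1$. She chooses the default block if it has maximum value. Otherwise she chooses the first maximizer in a fixed order.

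All of these strategies have the form required in §3.3.

## 7. Incentive Compatibility of Ladder

We analyze the validators' best responses (§7.1), prove equilibrium (§7.2), and then prove robustness (§7.3). Throughout, we fix the ranking arbitrarily.

### 7.1. Best Response

**Lemma 2.** *A validator who follows her strategy and is offered no bribes chooses the default block.*

*Proof.* We use backward induction on $k$. If the pool is empty, only the default block is available. Otherwise, let $y$ be the highest-ranked report in the pool. If $y$ is already on chain, no block earns $V^k$ a fee, so the default has maximum value.

Suppose that $y$ is not on chain. If $k=m$, the default earns $K_m$, which is the most she can earn. If $k<m$, a block without $y$ earns nothing, since by induction $V^{k+1}$ then includes $y$ or a better report. All blocks containing $y$ produce the same leader and the same pool. By induction they lead to the same subsequent play, so they have the same value as the default. ∎

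The next lemma gives the price of keeping a report off the chain.

**Lemma 3.** *In any execution, the following hold.*

*(a) Suppose that $V^k$ follows her strategy and that, when she moves, $x^*$ is in the pool and not on chain. Then her realized utility is at least $K_k$.*

*(b) Suppose that $V^m$ follows her strategy and that some report in the final pool outranks the final leader. Then the bribes paid to $V^m$ are at least the contract's total payment to publishers.*

*Proof.* (a) Including $x^*$ earns her $K_k$ regardless of later play. So the block she chooses has value at least $K_k$. If that block contains $x^*$, or if $k=m$, its value is her realized utility. Otherwise, by Lemma 2, she anticipates that $V^{k+1}$ will include $x^*$. The value of her block then consists entirely of bribes, which she receives whatever happens later.

(b) The highest-ranked report in the pool is not on chain, so $V^m$ could earn $K_m=\rho$ by including it. If the final leader first appears in block $m$, publishers are paid $p_m=0$ and there is nothing to prove. Otherwise $V^m$ receives no fee, so she receives at least $\rho$ in bribes. Publishers are paid at most $\rho$. ∎

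### 7.2. Ladder Equilibrium

**Theorem 3.** *For every $m\ge2$, every fee schedule, and every instance, the strategies of §6 form an SPNE.*

A publisher can improve on the protocol only by suppressing a better report until the window closes. By Lemma 3(b), the last validator alone charges her entire reward for that.

*Proof.* Each validator moves once and best-responds by construction. Fix a publisher $P$ and a subgame starting at step $k$, and let everyone else follow their strategies. We disregard bribes paid before step $k$.

Only $P$ may offer bribes. Hence Lemma 3(b) implies:

$(*)$ If a report in the final pool outranks the final leader, then $P$ earns at most $0$.

Following the protocol earns her at least $0$. We consider three cases.

*Case 1: Another publisher is safe.* No report of $P$ can become the leader, so she earns at most $0$.

*Case 2: $P$ is safe.* Let $\ell$ be the leader, first included in block $i<k$. If $\ell$ is the highest-ranked report in the pool, following the protocol earns $p_i$. No outcome pays more, since the rewards are non-increasing.

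Otherwise the pool contains a better report, which must be hers, and following the protocol earns $p_k$. A deviation under which the leader changes earns at most $p_k$. A deviation under which $\ell$ remains the leader earns at most $0$, by $(*)$.

*Case 3: Nobody is safe.* Then $x^*$ is not on chain, and the other publishers publish all their reports in step $k$. Following the protocol earns $P$ the reward $p_k$ if she owns $x^*$, and $0$ otherwise.

A deviation has positive utility only if the final leader $\ell$ is hers. By $(*)$, $\ell$ must also outrank every report of the other publishers. Then $P$ owns $x^*$. Moreover, $\ell$ first appears in block $k$ or later, since otherwise $P$ would already have been safe. So the deviation earns at most $p_k$. ∎

### 7.3. Equilibrium Robustness

#### 7.3.1. Publisher and Validator Collusion

**Theorem 4.** *Let $t\ge0$. If the fee schedule satisfies Properties 1 and 2, then Ladder is $t$-robust. Moreover, no $t$-coalition gains under any realization of the randomness.*

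We bound the coalition's utility by subtracting what outsiders must receive from what the contract pays.

*Proof.* Incentive compatibility is Theorem 3. Fix a $t$-coalition and an execution in which the outsiders follow their strategies. Let $\Pi$ be the coalition's total utility. Let $e=K_1$ if $V^1$ is a member, and $e=0$ otherwise.

Utilities sum to the contract's total payment. Outsiders pay no bribes, so each outsider's utility is at least her contract payment.

*Case 1: A member owns $x^*$.* Following the protocol earns the coalition $\rho+e$. In every execution, the contract pays at most $K_1$ to $V^1$ and at most $\rho$ to all others together. Hence $\Pi\le\rho+e$.

*Case 2: An outsider owns $x^*$.* Following the protocol earns the coalition $e$. The report $x^*$ is in the pool from step 1. Let $\tau$ be the first block that contains it, with $\tau=m+1$ if there is none.

Let $G$ be the contract's total payment to everyone except the owner of $x^*$. Then $G=K_\tau$ if $\tau\le m$, and $G\le\rho+K_1$ otherwise. By Lemma 3(a),
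$$\Pi\ \le\ G-\sum_{\substack{k\le\min(\tau,m)\\ V^k\text{ outsider}}}K_k.\tag{5}$$

The index $k=1$ contributes $K_1-e$ to this sum. At most $t$ of the other indices are missing, and the fees are non-decreasing. Therefore
$$\Pi\ \le\ e+G-K_1-\sum_{i=2}^{\min(\tau,m)-t}K_i.$$
If $\tau=1$, the right side equals $e$. If $2\le\tau\le m$, it is at most $e$ by Property 1. If $\tau=m+1$, it is at most $e$ by Property 2. ∎

As in [1], Sybil attacks are covered as well. A publisher's fake identities form a coalition, and by fairness its prescribed revenue equals hers.

Combining the upper and lower bounds gives our main result.

**Corollary 1 (Optimal budget).** *Fix $\rho>0$. Call $B$ feasible if some fair, $t$-robust protocol, in the sense of §3, has $R(N)\ge\rho$ and $W(I)\le B$ in all instances.*

1. *If $m\le t+1$, no finite $B$ is feasible.*
2. *If $t\ge1$ and $m\ge t+2$, the least feasible budget is $\rho F_m/(F_m-1)$.*
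3. *If $t=0$ and $m\ge2$, every $B>\rho$ is feasible, and no $B<\rho$ is.*

*In cases 2 and 3, Ladder achieves the stated feasible budgets and solves the reporting problem with $C=1$.*

*Proof.* Case 1 follows from Theorem 2(a), since $H_N\to\infty$. This also covers $t=0$ and $m=1$, where there are no later validators and $0$-robustness is the same as $1$-robustness. The lower bound in case 2 is Theorem 2(b), and in case 3 it follows from $W\ge R$. The upper bounds follow from Theorem 4, §5.2 and §5.4. ∎

#### 7.3.2. Committed Bribes

Theorem 4 extends, in expectation, to stronger coalitions. Let a $t$-coalition commit publicly to a plan, including non-negative bribes that depend on the entire final chain. Suppose that outside publishers publish everything in step 1, that outsiders pay no bribes, and that every outside validator best-responds with correct expectations.

Case 1 of the proof is unchanged. In Case 2, an outside $V^k$ can still secure $K_k$ whenever $\tau\ge k$. Given the ranking, her expected utility is thus at least $K_k\Pr[\tau\ge k]$. So (5) holds in expectation, and $E[\Pi]\le e$ follows as before.

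#### 7.3.3. Equilibrium Stability

A small first fee might seem to make it cheap to harm the winner. This is true of the two-step schedule, where a bribe slightly above $\varepsilon$ deprives her of the prize. The Fibonacci schedule prevents it.

**Corollary 2.** *Suppose that Properties 1 and 2 hold for some $t\ge1$. A deviating set of publishers that does not own $x^*$ loses at least as much as the owner of $x^*$ does.*

*Proof.* Without deviating, the set earns $0$. Apply (5) with every validator an outsider. If $\tau=1$, the owner loses nothing and $\Pi\le0$. If $2\le\tau\le m$, she loses $K_\tau$, and Property 1 gives $\Pi\le-\sum_{k<\tau}K_k\le-K_\tau$. If $\tau=m+1$, she loses at most $\rho$, and Property 2 gives $\Pi\le-\sum_{k=2}^{m-1}K_k\le-\rho$. ∎

Appendix B treats coalitions that do not know in advance which blocks they will control.

## 8. Conclusion

Prrr's logarithmic cost is the price of settling in the block that delivers the report. Ladder delivers the report just as early and pays later, so its budget is independent of the number of reports. In our model, a fixed budget can withstand $t$ later colluding validators exactly when the window has at least $t+2$ blocks. For $t\ge1$, the largest share it can guarantee to publishers is $1-1/F_m$.

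We do not claim that the equilibrium is unique. Our lower bounds leave open whether slashing, mixed strategies, or strategies that react to past bribes can lower the cost.

## Appendix A. Tightness of the Harmonic Bound

**Proposition 1.** *For all $\rho,\varepsilon>0$, $m\ge1$ and $t\ge0$, there is a $t$-robust protocol that settles immediately and solves the reporting problem with $R(N)=\rho$ and cost $\rho H_N+\varepsilon$.*

The protocol is essentially Prrr with logarithmic values [1], except that only block 1 is ever paid. Skipping a step is then useless, so the minimum value can be arbitrarily small. The argument follows the single-step analysis in [1].

*Proof.* Let $v(x)=\varepsilon-\rho\ln(1-h(x\Vert S^1))$, where $h$ is uniform on $[0,1)$. When the publishers act in step 1, the quantities $v(x)-\varepsilon$ are independent exponential variables with mean $\rho$.

A first block $(x,y)$ with $v(x)\ge v(y)$ pays $v(y)$ to $V^1$ and $v(x)-v(y)$ to the owner of $x$. A first block $(x)$ is paid in the same way, with $\varepsilon$ in place of $v(y)$. Nothing else is paid.

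Publishers publish everything and never bribe. Validators best-respond. In ties, $V^1$ prefers the two highest-valued reports (or the only report), and later validators prefer the empty block. These strategies are optimal after step 1, when nothing is at stake.

By memorylessness, the expected gap between the two highest values is $\rho$, where the second-highest value of a single report is taken to be $\varepsilon$. The expected maximum is $\varepsilon+\rho H_N$. This gives the stated revenue and cost, and the four goals follow.

A coalition containing $V^1$ earns at most the larger of its own highest value and the second-highest value overall. That is what it earns by following the protocol.

Now take a coalition without $V^1$, possibly a single publisher. Suppose that it owns $n$ reports and publishes $n'$ of them in step 1. If $n'=0$, it earns at most $0$. Otherwise, $V^1$ obtains at least the second-highest value in the pool. So the coalition earns at most the gap between the pool's two highest values if it owns the highest, and at most $0$ if it does not. In expectation this is at most
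$$\frac{\rho\,n'}{n'+N-n}\le\frac{\rho\,n}{N}.\qquad∎$$

## Appendix B. Unknown Future Validators

Chen et al. assume that publishers do not know who the future validators are. We model a coalition that holds a fraction $\alpha\in(0,1)$ of the stake in that setting.

The coalition consists of any publishers and possibly $V^1$. At the start of each step $k\ge2$, validator $V^k$ joins it with probability $\alpha$, independently of everything else, and only then does the coalition learn the outcome. A protocol is *$\alpha$-stake robust* if it is incentive compatible and no such coalition can increase its expected total utility.

**Proposition 2.** *Let $m\ge3$ and $\alpha+\alpha^{m-2}\le1$.*

*(a) Ladder has an $\alpha$-stake robust fee schedule with cost $\rho+\rho\,\dfrac{\alpha^{m-1}}{1-\alpha^{m-2}}$.*

*(b) Every fair, $\alpha$-stake robust protocol with $R(N)\ge\rho$ and $W(I)\le B$ in all instances has $B\ge\rho+\rho\,\dfrac{\alpha^{m-1}}{1-\alpha^{m-1}}$.*

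For fixed $\alpha$, the optimal cost in excess of $\rho$ is therefore $(1+o(1))\,\rho\,\alpha^{m-1}$ as $m\to\infty$.

*Proof.* (a) Set $K_k=\rho\,\alpha^{m-k}/(1-\alpha^{m-2})$ for $k<m$, and $K_m=\rho$. The assumption on $\alpha$ makes this schedule non-decreasing, so Theorem 3 applies.

Case 1 in the proof of Theorem 4 is unchanged, and so is (5). The schedule satisfies
$$K_k-K_{k-1}=(1-\alpha)K_k\quad(2\le k<m),\qquad \rho+K_1-K_{m-1}=(1-\alpha)K_m.$$
Consequently, in every execution of Case 2,
$$G\le K_1+(1-\alpha)\sum_{k=2}^{\min(\tau,m)}K_k.$$
The event $\tau\ge k$ is decided before it is known whether $V^k$ joins. Given the ranking, the sum subtracted in (5) therefore has expectation
$$K_1-e+(1-\alpha)\,E\Big[\sum_{k=2}^{\min(\tau,m)}K_k\Big].$$
Hence $E[\Pi]\le e$.

(b) Take $J$, $I$ and $P$ as in Lemma 1, and let the coalition start with $P$ and $V^1$. It follows the staged run, without bribes, as long as every validator joins. At the first step whose validator does not join, it returns to the protocol. Its expected utility is then at least $0$, as in part (ii) of the proof of Lemma 1.

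With probability $\alpha^{m-1}$ all validators join, and the coalition collects the whole payment of $J$. Thus
$$\alpha^{m-1}\big(\rho+U(J)\big)\le\alpha^{m-1}W(J)\le U(I)+\frac nN B.$$
Let $\bar U\le B-\rho$ be the supremum of $U$ over all instances. Letting $N\to\infty$ and then taking the supremum over $J$ gives $\alpha^{m-1}(\rho+\bar U)\le\bar U$. Rearranging proves the bound. ∎
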